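# A Short Proof of Uniform Consistency for the Kernel Estimators in Analytical Nonlinear Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Ledoit and Wolf (2020) that their proportional-bandwidth kernel estimators of the limiting spectral density and of its Hilbert transform are uniformly consistent. As in their work, the data are linear transforms of i.i.d. variables, the dimension is asymptotically proportional to the sample size $n$, and the population spectrum converges while staying bounded away from zero and infinity. The kernel is continuous and compactly supported, with a continuous Hilbert transform. The original proof relies on a convergence rate for the sample spectral distribution. We replace that rate by one elementary bound on the derivative of the expected Stieltjes transform. The argument also proves more: four moments suffice instead of sixteen, the bandwidth need only satisfy $h_n\to0$ and $nh_n^2/\log n\to\infty$, and convergence holds almost surely, uniformly on compact subsets of $(0,\infty)$.

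KEY WORDS: Hilbert transform, kernel estimation, large-dimensional asymptotics, nonlinear shrinkage, Stieltjes transform.

JEL CLASSIFICATION NOS: C13, C14.

## 1 Introduction

The nonlinear shrinkage formula of Ledoit and Péché (2011) involves two unknown functions, the limiting density of the sample eigenvalues and its Hilbert transform. Ledoit and Wolf (2020) estimate both by kernel smoothing, and their Theorem 4.1 shows that the estimators are uniformly consistent. (Our numbering follows their November 2018 working paper.) The theorem is difficult because the bandwidth shrinks like a power of $n$, whereas the Marčenko–Pastur theorem describes the spectrum only on a fixed scale.

Two routes to such small scales have been used. The first is the original one. It invokes Theorem 3 of Jing et al. (2010), an $n^{-2/5}$ bound on the Kolmogorov distance between the sample spectral distribution and a deterministic approximation that depends on $n$. That bound is proved with sixteen moments, a series of martingale estimates, a smoothing inequality, and a recursion. One must then still pass from the deterministic approximation to its limit, and from the smoothed limit to the limit itself.

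The second route goes through local laws such as those of Knowles and Yin (2017). Lin and Pan (2024) and Robinson and Latimer (2025) use them to obtain convergence rates for nonlinear shrinkage. These results require all moments and regularity conditions on the spectrum, so they do not cover the theorem as stated. The recent local law of Ma and Misiakiewicz (2026) also assumes regularity. Stark and Dörnemann (2026) need only four moments and no regularity, but keep the spectral parameter at a fixed distance from the positive half-line. The short proofs by Yaskov (2016) and Benaych-Georges (2022), of the Marčenko–Pastur theorem and the Ledoit–Péché formula respectively, likewise concern a fixed spectral parameter.

The goal of this paper is to prove the full theorem by an argument of about the size of those short proofs. Our starting point is that the limit is already known away from the real axis. It is therefore enough to show that the expected Stieltjes transform changes little on the way down toward the axis.

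Our contribution has three parts. First, we bound the derivative of the expected Stieltjes transform using second-moment calculations alone. No smoothing inequality, bootstrap over scales, or analysis of spectral edges is needed. Second, an exact identity reduces the kernel estimators to values of the sample Stieltjes transform, and it handles the density and the Hilbert transform together. Third, the result is stronger than the original. In particular it confirms, for these estimators, the conjecture in Remark 3.1 of Ledoit and Wolf (2020) that a finite fourth moment is enough.

Section 2 sets out the framework and the classical facts that define the limit. Section 3 states the results, explains the method, and credits its ingredients. Section 4 concludes. The appendix contains the complete proofs.

## 2 Large-Dimensional Asymptotics

### 2.1 Assumptions

**Assumption 2.1** (Dimension). *The dimension $p=p(n)$ satisfies $c_n:=p/n\to c\in(0,\infty)$.*

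**Assumption 2.2** (Population Covariance Matrix). *The $p\times p$ matrix $\Sigma_n$ is nonrandom and symmetric. For large $n$, its eigenvalues $\tau_1,\dots,\tau_p$ lie in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$. Their empirical distribution converges weakly to a limit $H$.*

**Assumption 2.3** (Data Generating Process). *We observe $Y_n:=X_n\Sigma_n^{1/2}$. The entries of the $n\times p$ matrix $X_n$ are i.i.d. from a fixed real distribution with mean zero, variance one, and fourth moment $\kappa<\infty$.*

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $S_n:=Y_n^\top Y_n/n$. Denote their empirical distribution by $F_n$ and its Stieltjes transform by
$$m_n(z):=\frac1p\sum_{\ell=1}^p\frac1{\lambda_\ell-z},\qquad z\in\mathbb C^+:=\{\operatorname{Im}z>0\}.$$

### 2.2 Random Matrix Theory

The following two facts define the objects to be estimated. Neither gives a rate or any information about $F_n$ on shrinking scales.

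**Fact 2.1** (Marčenko and Pastur, 1967; Silverstein, 1995, Theorem 1.1). *Almost surely, $F_n$ converges weakly to a nonrandom distribution $F$. Hence $m_n(z)\to m(z):=\int(t-z)^{-1}dF(t)$ almost surely for each fixed $z\in\mathbb C^+$.*

**Fact 2.2** (Silverstein and Choi, 1995, Theorem 1.1). *The function $m$ extends continuously to $\mathbb C^+\cup(0,\infty)$. On $(0,\infty)$, the distribution $F$ has the continuous density $f=\operatorname{Im}m/\pi$.*

The Hilbert transform of a function $g$ is
$$\mathcal H_g(x):=\frac1\pi\,PV\!\!\int\frac{g(t)}{t-x}\,dt .$$
In $\mathcal H_f$ we read $f(t)\,dt$ as $dF(t)$, so that the atom of $F$ at zero is included when $c>1$. The classical boundary formula (Stein and Weiss, 1971, Chapter VI) gives
$$m(x)=\pi\big[\mathcal H_f(x)+\mathrm i f(x)\big],\qquad x>0. \tag{2.1}$$

## 3 Asymptotic Theory

### 3.1 Kernel Requirements

**Assumption 3.1** (Kernel). *The function $k:\mathbb R\to\mathbb R$ is continuous, vanishes outside $[-R,R]$, and integrates to one. Its Hilbert transform $\mathcal H_k$ exists and is continuous on $\mathbb R$.*

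Ledoit and Wolf (2020) also require $k$ to be a symmetric density with unit variance, and both $k$ and $\mathcal H_k$ to have bounded variation. We do not use these conditions.

### 3.2 Kernel Estimators

For a bandwidth $h_n>0$ and $x>0$, the estimators are
$$\widetilde f_n(x):=\frac1p\sum_{\ell=1}^p\frac1{h_n\lambda_\ell}\,k\Big(\frac{x-\lambda_\ell}{h_n\lambda_\ell}\Big),\qquad
\mathcal H_{\widetilde f_n}(x):=\frac1p\sum_{\ell=1}^p\frac1{h_n\lambda_\ell}\,\mathcal H_k\Big(\frac{x-\lambda_\ell}{h_n\lambda_\ell}\Big).$$
A summand with $\lambda_\ell=0$ is defined as its limit as $\lambda_\ell\downarrow0$. This limit is $0$ in the first sum and $-1/(\pi x)$ in the second.

### 3.3 Uniform Consistency

**Theorem 3.1.** *Let Assumptions 2.1–2.3 and 3.1 hold, and suppose that $h_n\to0$ and $nh_n^2/\log n\to\infty$. Then for every compact $J\subset(0,\infty)$, almost surely,*
$$\sup_{x\in J}\big|\widetilde f_n(x)-f(x)\big|\to0\qquad\text{and}\qquad\sup_{x\in J}\big|\mathcal H_{\widetilde f_n}(x)-\mathcal H_f(x)\big|\to0 .$$

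The original theorem is a special case.

**Corollary 3.1** (Ledoit and Wolf, 2020, Theorem 4.1). *Let Assumptions 2.1–2.3 and 3.1 hold with $c<1$, and suppose that $h_n\to0$ and $nh_n^{5/2}\to\infty$. Then both suprema, taken over $\mathsf{Supp}(F)$, tend to zero in probability.*

We deduce Theorem 3.1 from the following statement, which does not involve the kernel.

**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold. Fix $0<a<b$, and let $\eta_n\in(0,1]$ satisfy $n\eta_n^2/\log n\to\infty$. Put*
$$D_n:=\{x+\mathrm i\eta:\ a\le x\le b,\ \eta_n\le\eta\le1\}.$$
*Then $\sup_{z\in D_n}|m_n(z)-m(z)|\to0$ almost surely.*

### 3.4 Method of Proof

Let $\mu(z)$ be the expected Stieltjes transform of the spectrum of $Y_nY_n^\top/n$. Write $\eta=\operatorname{Im}z$, $v=\operatorname{Im}\mu(z)$, and $\delta=\eta+1/(\sqrt n\,\eta)$. We combine two bounds:
$$|\mu'|\le\frac v\eta\qquad\text{and}\qquad|\mu'|\le\frac{C\delta}{\eta v^2}.$$
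The first holds for every Stieltjes transform and is effective where the density is small. The second comes from differentiating an approximate Marčenko–Pastur equation and is effective where the density is not small. Together they give $|\mu'|\le C\delta^{1/3}/\eta$, whose integral in $\eta$ stays small as long as $n\eta^2$ is large. The equation therefore never has to be inverted near an edge, near a cusp, or in a gap of the spectrum.

**Remark 3.1** (Sources). The individual tools are known.

- The leave-one-out identity and the test matrix in Lemma A.2 go back to Silverstein (1995). The use of $GG^*=\operatorname{Im}G/\eta$ is standard in local laws; see Benaych-Georges and Knowles (2016).
- Concentration of spectral statistics through bounded differences appears in Guntuboyina and Leeb (2009).
- The bound on $|\mu|$ in Lemma A.3 adapts an argument of Silverstein and Choi (1995), also used in Lemma 1 of Jing et al. (2010).
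- Hölder regularity with exponent $1/3$ for *exact* self-consistent equations, derived from a derivative bound of order $v^{-2}$, is the idea of Biane (1997) and Ajanki et al. (2015). Alt et al. (2017) treat Gram matrices in a similar way.

The step we have not seen elsewhere is to apply the last idea to the finite-sample expectation itself and to use the result in place of a convergence rate. ■

## 4 Conclusion

Uniform consistency of the kernel estimators follows from the Marčenko–Pastur theorem once the expected Stieltjes transform is shown to be regular, and four moments give that regularity. We obtain no convergence rate for the estimators, and we do not claim that the bandwidth condition is optimal.

## A Proofs

Fix $0<a<b$. Take $n$ large enough that $c/2\le c_n\le2c$ and the eigenvalue bounds of Assumption 2.2 hold. The letter $C$ denotes positive constants that depend only on $a,b,c,\underline T,\overline T,\kappa$. We often drop the subscript $n$.

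### A.1 Resolvents

For a $p\times p$ matrix $A$, let $\|A\|$ be its operator norm and put $\langle A\rangle:=\mathsf{Tr}(A)/n$. Let $r_j^\top$ be the $j$th row of $Y/\sqrt n$, so that $S=\sum_{j=1}^nr_jr_j^\top$. For $z\in\mathbb C^+$ with $\eta:=\operatorname{Im}z$, define
$$G:=(S-z)^{-1},\qquad G_j:=(S-r_jr_j^\top-z)^{-1},\qquad\underline G:=(YY^\top/n-z)^{-1}.$$
Each of these satisfies the identity $GG^*=\operatorname{Im}G/\eta$. Put
$$s:=\frac1n\mathsf{Tr}\,\underline G=\langle G\rangle-\frac{1-c_n}z,\qquad\mu:=\mathbb E s,\qquad v:=\operatorname{Im}\mu,\qquad\delta:=\eta+\frac1{\sqrt n\,\eta}.$$
The function $\mu$ is the Stieltjes transform of a probability measure $\nu$. Hence $v>0$, and
$$|\mu'(z)|\le\int\frac{d\nu(t)}{|t-z|^2}=\frac v\eta. \tag{A.1}$$

With $\beta_j:=1/(1+r_j^\top G_jr_j)$, the Sherman–Morrison formula gives
$$G=G_j-\beta_jG_jr_jr_j^\top G_j,\qquad r_j^\top G=\beta_jr_j^\top G_j. \tag{A.2}$$
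The $j$th diagonal entry of the identity $YGY^\top/n=I+z\underline G$ therefore reads $\beta_j=-z\underline G_{jj}$. Consequently,
$$\frac1n\sum_j\beta_j=-zs,\qquad\frac1n\sum_j\mathbb E|\beta_j|^2\le\frac{|z|^2}n\,\mathbb E\,\mathsf{Tr}(\underline G\,\underline G^*)=\frac{|z|^2v}\eta. \tag{A.3}$$

We use two textbook inequalities for a bounded function $Z$ of $n$ independent variables (Boucheron et al., 2013, Theorems 3.1 and 6.2).

- *Efron–Stein.* If $Z_j$ does not depend on the $j$th variable, then $\mathbb E|Z-\mathbb EZ|^2\le\sum_j\mathbb E|Z-Z_j|^2$.
- *Bounded differences.* If $Z$ is real and changing one variable changes $Z$ by at most $d$, then $\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp(-2t^2/(nd^2))$.

### A.2 Lemmas

**Lemma A.1.** *For every nonrandom $p\times p$ matrix $A$ and every $t>0$,*
$$|\langle(G-G_j)A\rangle|\le\frac{\|A\|}{n\eta},\qquad\mathbb E\big|\langle GA\rangle-\mathbb E\langle GA\rangle\big|^2\le\frac{\|A\|^2}{n\eta^2},$$
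$$\mathbb P\big(|\langle G\rangle-\mathbb E\langle G\rangle|\ge t\big)\le4\exp(-n\eta^2t^2/4).$$

**Proof.** We have $\eta\|G_jr_j\|^2=\operatorname{Im}(r_j^\top G_jr_j)\le1/|\beta_j|$. By (A.2),
$$|\mathsf{Tr}((G-G_j)A)|\le\|A\|\,|\beta_j|\,\|G_jr_j\|^2\le\|A\|/\eta .$$
This is the first claim, and Efron–Stein gives the second. For the third, apply bounded differences with $d=2/(n\eta)$ to the real and imaginary parts of $\langle G\rangle$. ■

Now define
$$B:=\mu\Sigma(I+\mu\Sigma)^{-1},\qquad\rho:=1+z\mu-\langle B\rangle .$$
Both are nonrandom and analytic in $z\in\mathbb C^+$. The equation $\rho=0$ is the Marčenko–Pastur equation. We need it only approximately, and only where $v$ is not too small.

**Lemma A.2.** *If $z\in\mathbb C^+$ satisfies $a/2\le|z|\le2(b+1)$ and $v\ge\delta$, then $|\rho|\le C\delta$.*

**Proof.** Let $A:=(I+\mu\Sigma)^{-1}=I-B$. Since $|1+\mu\tau_\ell|\ge\tau_\ell v$, we have $\|A\|\le C/v$. Put $\xi_j:=r_j^\top G_jAr_j-\langle GA\Sigma\rangle$. From $I+zG=SG$, (A.2), and (A.3),
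$$\langle A\rangle+z\langle GA\rangle=\frac1n\sum_j\beta_j\,r_j^\top G_jAr_j=-zs\langle GA\Sigma\rangle+\frac1n\sum_j\beta_j\xi_j .$$
Add $z\mu\langle GA\Sigma\rangle$ to both sides. Because $A+\mu A\Sigma=I$, the left side becomes $\langle A\rangle+z\langle G\rangle=1+zs-\langle B\rangle$. Taking expectations yields
$$\rho=-z\,\mathbb E\big[(s-\mu)\langle GA\Sigma\rangle\big]+\frac1n\sum_j\mathbb E[\beta_j\xi_j]. \tag{A.4}$$

The first term is $-z$ times a covariance. By Lemma A.1, its modulus is at most $C\|A\|/(n\eta^2)\le C\delta^2/v\le C\delta$.

For the second term, let $w$ be a row of $X$, written as a column. For any nonrandom complex matrix $M$, expanding the square gives
$$\mathbb E|w^\top Mw-\mathsf{Tr}M|^2=(\kappa-1)\sum_\ell|M_{\ell\ell}|^2+\sum_{\ell<\ell'}|M_{\ell\ell'}+M_{\ell'\ell}|^2\le(\kappa+1)\,\mathsf{Tr}(MM^*).$$
Apply this conditionally on $G_j$, with $M=\Sigma^{1/2}G_jA\Sigma^{1/2}/n$. Then use Lemma A.1 to replace $\mathsf{Tr}M=\langle G_jA\Sigma\rangle$ by $\langle GA\Sigma\rangle$. The result is
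$$\mathbb E|\xi_j|^2\le C\|A\|^2\Big(\frac{\mathbb E\langle G_jG_j^*\rangle}n+\frac1{n^2\eta^2}\Big).$$
The hypothesis $v\ge\delta$ implies $\eta\le v$ and $1/(n\eta)\le v$. By Lemma A.1 again,
$$\eta\,\mathbb E\langle G_jG_j^*\rangle=\operatorname{Im}\mathbb E\langle G_j\rangle\le v+C\eta+\frac1{n\eta}\le Cv .$$
Thus $\mathbb E|\xi_j|^2\le C\|A\|^2v/(n\eta)$. By Cauchy–Schwarz and (A.3), the second term of (A.4) has modulus at most $C\|A\|v/(\sqrt n\,\eta)\le C\delta$. ■

**Lemma A.3.** *If $z=x+\mathrm i\eta$ with $a\le x\le b$ and $n^{-1/2}\le\eta\le1$, then $|\mu'(z)|\le C\delta^{1/3}/\eta$.*

**Proof.** Here $\delta\le2$. If $v<6\delta$, the claim follows from (A.1). So assume $v\ge6\delta$.

*Step 1: bounds on $\rho$ and $\rho'$.* The function $v$ is positive and harmonic on $\mathbb C^+$. For $|\zeta-z|\le\eta/2$, Harnack's inequality gives $v(\zeta)\ge v(z)/3\ge2\delta(z)\ge\delta(\zeta)$. Also $|z|/2\le|\zeta|\le3|z|/2$. Lemma A.2 thus applies throughout this disc, and with Cauchy's estimate it gives
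$$|\rho(z)|\le C\delta,\qquad|\rho'(z)|\le C\delta/\eta. \tag{A.5}$$

*Step 2: two identities.* The matrix $B$ is normal, with eigenvalues $\theta_\ell=\mu\tau_\ell/(1+\mu\tau_\ell)$. These satisfy $\operatorname{Im}(\bar\mu\theta_\ell)=-v|\theta_\ell|^2$ and $\mu\theta_\ell'=\mu'(\theta_\ell-\theta_\ell^2)$. Substituting into the definition of $\rho$ gives
$$\langle BB^*\rangle=1+\frac{\operatorname{Im}(\bar\mu\rho)-\eta|\mu|^2}v\le1+\frac{|\mu||\rho|}v, \tag{A.6}$$
$$\mu'\,\big(1-\langle B^2\rangle-\rho\big)=\mu^2-\mu\rho'. \tag{A.7}$$

*Step 3: $\mu$ is bounded.* By (A.5) and (A.6), $\langle BB^*\rangle\le1+C|\mu|$. Hence
$$a|\mu|\le|z\mu|\le1+|\rho|+\big(c_n\langle BB^*\rangle\big)^{1/2}\le C+C|\mu|^{1/2}.$$
It follows that $v\le|\mu|\le C$. In turn, $\operatorname{Im}\theta_\ell=v\tau_\ell/|1+\mu\tau_\ell|^2\ge v/C$.

*Step 4: the derivative.* Since $\operatorname{Re}(\theta^2)=|\theta|^2-2(\operatorname{Im}\theta)^2$, the bounds (A.5) and (A.6) together with Step 3 give
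$$\operatorname{Re}\big(1-\langle B^2\rangle-\rho\big)=1-\langle BB^*\rangle+\frac2n\sum_\ell(\operatorname{Im}\theta_\ell)^2-\operatorname{Re}\rho\ \ge\ \frac{v^2}C-\frac{C\delta}v .$$
Insert this in (A.7). Using (A.1), (A.5), and $\delta\ge\eta$, we obtain
$$|\mu'|\,v^2\le C\Big(1+|\rho'|+\frac{\delta\,|\mu'|}v\Big)\le\frac{C\delta}\eta .$$
One more use of (A.1) gives $|\mu'|^3\le|\mu'|\,v^2/\eta^2\le C\delta/\eta^3$. ■

### A.3 Proof of Proposition 3.1

*The mean.* Write $\overline m_n:=\mathbb Em_n=(\mu+(1-c_n)/z)/c_n$. The bound of Lemma A.3 also holds for $\overline m_n'$, because $\delta^{1/3}/\eta\ge1$ there. For $a\le x\le b$ and $n^{-1/2}\le\eta\le t\le1$, integration gives
$$|\overline m_n(x+\mathrm i\eta)-\overline m_n(x+\mathrm it)|\le C\int_\eta^t\big(y^{-2/3}+n^{-1/6}y^{-4/3}\big)\,dy\le C\big(t^{1/3}+(n\eta^2)^{-1/6}\big). \tag{A.8}$$

By Fact 2.1 and bounded convergence, $\overline m_n\to m$ pointwise on $\mathbb C^+$. For fixed $t$, the convergence is uniform on the rectangle $a\le\operatorname{Re}z\le b$, $t\le\operatorname{Im}z\le1$, since all these functions are $t^{-2}$-Lipschitz there. Letting $n\to\infty$ in (A.8) with $\eta$ fixed shows that
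$$|m(x+\mathrm i\eta)-m(x+\mathrm it)|\le Ct^{1/3}\qquad\text{for }0<\eta\le t .$$
Now compare each point of $D_n$ below height $t$ with the point above it at height $t$. Since $n\eta_n^2\to\infty$,
$$\limsup_{n\to\infty}\ \sup_{D_n}|\overline m_n-m|\le Ct^{1/3}.$$
As $t$ is arbitrary, the left side is zero.

*The fluctuation.* For large $n$ we have $\eta_n\ge n^{-1/2}$, so $m_n-\overline m_n$ is $2n$-Lipschitz on $D_n$. Take an $n^{-2}$-net of $D_n$ with at most $Cn^4$ points. Since $m_n=\langle G\rangle/c_n$, Lemma A.1 gives, for every $t>0$,
$$\mathbb P\Big(\sup_{D_n}|m_n-\overline m_n|>t+\frac2n\Big)\le Cn^4\exp\big(-c_n^2\,n\eta_n^2\,t^2/4\big).$$
The right side is summable in $n$. The Borel–Cantelli lemma completes the proof. ■

### A.4 Proof of Theorem 3.1

*The kernel.* Define $\psi:=\pi(\mathcal H_k+\mathrm ik)$ on $\mathbb R$, and $\psi(\zeta):=\int k(t)(t-\zeta)^{-1}dt$ for $\zeta\in\mathbb C^+$. We claim that
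$$\omega(\varepsilon):=\sup_{u\in\mathbb R}\,(1+u^2)\,|\psi(u+\mathrm i\varepsilon)-\psi(u)|\longrightarrow0\qquad\text{as }\varepsilon\downarrow0. \tag{A.9}$$
Since $k\in L^2$, the function $\psi(\cdot+\mathrm i\varepsilon)$ is the Poisson integral of $\psi|_{\mathbb R}$ (Stein and Weiss, 1971, Chapter VI). The latter is continuous and vanishes at infinity, so its Poisson integrals converge to it uniformly. This settles the range $|u|\le R+1$. For $|u|>R+1$, the integral formula for $\psi$ holds at $u$ as well, and it gives
$$|\psi(u+\mathrm i\varepsilon)-\psi(u)|\le\frac{\varepsilon\int|k|}{(|u|-R)^2}.$$
This proves (A.9).

*An exact identity.* Write $h=h_n$ and $u_\ell:=(x-\lambda_\ell)/(h\lambda_\ell)$. By (2.1), the theorem states that
$$\widetilde m_n(x):=\pi\big[\mathcal H_{\widetilde f_n}(x)+\mathrm i\widetilde f_n(x)\big]=\frac1p\sum_\ell\frac{\psi(u_\ell)}{h\lambda_\ell}$$
converges to $m(x)$ uniformly on $J$. Terms with $\lambda_\ell=0$ are read as limits, here and below.

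For $|t|\le R$ and $\varepsilon>0$, put $\gamma:=1+h(t-\mathrm i\varepsilon)$. Then
$$M_n(x,t,\varepsilon):=\frac1p\sum_\ell\frac1{h\lambda_\ell}\cdot\frac1{t-u_\ell-\mathrm i\varepsilon}=\frac1p\sum_\ell\frac1{\gamma\lambda_\ell-x}=\frac1\gamma\,m_n\Big(\frac x\gamma\Big).$$
Choose $0<a<b$ with $J\subset(a,b)$, and fix $\varepsilon$. As $n\to\infty$, we have $\gamma\to1$ uniformly in $t$. For large $n$ and all $x\in J$,
$$\operatorname{Im}(x/\gamma)=xh\varepsilon/|\gamma|^2\ge a\varepsilon h/2 ,$$
so $x/\gamma\in D_n$ with $\eta_n:=a\varepsilon h_n/2$. Proposition 3.1 and the continuity of $m$ up to the axis (Fact 2.2) give
$$\sup_{x\in J,\ |t|\le R}|M_n(x,t,\varepsilon)-m(x)|\longrightarrow0\qquad\text{almost surely.} \tag{A.10}$$

*Conclusion.* From the definition of $M_n$,
$$\int k(t)M_n(x,t,\varepsilon)\,dt=\frac1p\sum_\ell\frac{\psi(u_\ell+\mathrm i\varepsilon)}{h\lambda_\ell},\qquad\operatorname{Im}M_n(x,0,1)=\frac1p\sum_\ell\frac1{h\lambda_\ell\,(1+u_\ell^2)} .$$
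Therefore
$$\Big|\widetilde m_n(x)-\int k(t)M_n(x,t,\varepsilon)\,dt\Big|\le\omega(\varepsilon)\operatorname{Im}M_n(x,0,1).$$
Apply (A.10) to both occurrences of $M_n$, and use $\int k=1$. Almost surely,
$$\limsup_{n\to\infty}\ \sup_{x\in J}|\widetilde m_n(x)-m(x)|\le\omega(\varepsilon)\,\pi\max_Jf .$$
Let $\varepsilon\downarrow0$ along a sequence and use (A.9). ■

### A.5 Proof of Corollary 3.1

Each ordered eigenvalue of $S_n$ lies between $\underline T$ and $\overline T$ times the corresponding eigenvalue of $X_n^\top X_n/n$. The limiting spectral distribution of the latter matrix has support $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ when $c<1$. Hence $\mathsf{Supp}(F)$ is a compact subset of $(0,\infty)$.

Next, $nh_n^{5/2}\to\infty$ implies $nh_n^2\ge n^{1/5}$ for large $n$. Theorem 3.1 therefore applies with $J=\mathsf{Supp}(F)$.

Our convention for zero eigenvalues does not affect this statement. With $c<1$ and a finite fourth moment, $S_n$ is nonsingular with probability tending to one (Bai and Yin, 1993). ■
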